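\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\LL{{\mathcal L}}
\def\CC{{\mathcal C}}
\def\VV{{\mathcal V}}
\def\NN{{\mathcal N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title{Equipartition and its failure for the density of particles\\ in $\beta$-ensembles with rough potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
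We ask how much regularity of the potential is needed for the log-density of $n$ particles in a $\beta$-ensemble to stay within $o(n)$ of a deterministic sequence. For $0<\beta\le2$, this equipartition property holds for all confining potentials with local modulus of continuity $\omega$ if and only if $\omega(\delta)\log(1/\delta)\to0$. For every $\beta>4$ this condition is insufficient. For $\beta\ge1000$ and each $\alpha<2/3$, the property fails for some locally $\alpha$-H\"older potential.
\end{abstract}

\section{Introduction}
This paper concerns $n$ particles on $\R$ with joint density
\begin{equation}\label{density}
{\bf P}_n^V(x_1,\dots,x_n)=\frac1{\mathcal Z_n^V}\prod_{j<k}|x_j-x_k|^\beta\prod_{k=1}^ne^{-\frac\beta2nV(x_k)} .
\end{equation}
The inverse temperature $\beta>0$ is fixed. The potential $V$ is continuous, does not depend on $n$, and satisfies
\begin{equation}\label{confin}
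V(x)\ge2(1+\varepsilon)\log(1+|x|)
\end{equation}
for some $\varepsilon>0$ and all large $|x|$. Evaluating $\log{\bf P}_n^V$ at the random configuration gives a random variable $\LL_n^V$, the log-density.

For generic analytic $V$, Bufetov, Mkrtchyan, Shcherbina and Soshnikov \cite{BMSS} proved that $\LL_n^V/n$ converges to a constant, which is the asymptotic equipartition property (AEP). They also proved a central limit theorem (CLT) at scale $\sqrt n$. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} added a large deviation principle (LDP) and, for the Hermite, Laguerre and circular ensembles, mod-Gaussian convergence. In all these statements the potential affects only the centering. One might therefore hope that they hold for every continuous potential once the centering is left free.

We show that they do not, and we measure the failure. To a modulus of continuity $\omega$ we attach the scale $s_n>0$ defined by
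\begin{equation}\label{sn}
s_n=n\,\omega(e^{-s_n}).
\end{equation}
Suppose that $s_n\ge C_\beta\log n$ for a suitable constant $C_\beta$. For $\beta\le2$, the largest fluctuations of $\LL_n^V$ among potentials with modulus $\omega$ have order exactly $\sqrt n\,s_n$. This identifies the Dini--Lipschitz condition as the threshold for equipartition, in particular for orthogonal and unitary invariant matrices. For $\beta\ge1000$ the largest order is $ns_n$, up to an arbitrarily slowly vanishing factor. The regularity needed for equipartition thus depends on the temperature.

The examples are bounded perturbations of $x^2/2$ which, along a sequence of values of $n$, trap the particles in $2n$ wells. Some wells are narrow and deep, and the others are wider and shallower. The depths are tuned so that exchanging occupied and empty wells asymptotically preserves probabilities. The exchange does not preserve the density, and this forces $\LL_n^V$ to fluctuate.

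Section \ref{examples} computes $s_n$ in the basic cases, and Section \ref{lattice} introduces the lattice gas formed by the wells. Section \ref{tools} contains definitions and two classical tools. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. A percolation estimate is deferred to the appendix.

\section{Basic examples}\label{examples}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We write $\VV(\omega)$ for the set of potentials which satisfy (\ref{confin}) and, on each compact interval, $|V(x)-V(y)|\le C\omega(|x-y|)$ for some $C$.

Put $\delta_n=e^{-s_n}$. The sequence $s_n$ increases to infinity, and $s_n/n=\omega(\delta_n)$ decreases to $0$. Concavity gives $\omega(\delta_n)\ge\omega(1)\delta_n$, so $\liminf s_n/\log n\ge1$.

\medskip
\noindent1) For the H\"older modulus $\omega(\delta)=\delta^\alpha$, with $0<\alpha\le1$, we have $s_n\sim\alpha^{-1}\log n$.

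\medskip
\noindent2) If $\omega(\delta)=(\log1/\delta)^{-\gamma}$ near $0$, with $\gamma>0$, then $s_n=n^{1/(1+\gamma)}$ for large $n$.

\medskip
\noindent3) The \emph{Dini--Lipschitz condition}
\begin{equation}\label{DL}
\lim_{\delta\to0}\omega(\delta)\log(1/\delta)=0
\end{equation}
is equivalent to $s_n=o(\sqrt n)$. Indeed, $\omega(\delta)\log(1/\delta)$ equals $s_n^2/n$ at $\delta_n$, and on $[\delta_{n+1},\delta_n]$ it is at most $s_ns_{n+1}/n\le2s_n^2/n$.

\section{A lattice formula}\label{lattice}
Given sites $z_1<\dots<z_{2n}$, let $\Pi(x)=\prod_j(x-z_j)$. We encode a set $S$ of $n$ occupied sites by $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. The \emph{lattice gas} is the probability measure
\begin{equation}\label{pi}
\pi(\sigma)\propto\prod_{i<j}|z_i-z_j|^{\beta\sigma_i\sigma_j/4},\qquad\sigma\in\{-1,1\}^{2n},\quad\sum_i\sigma_i=0 .
\end{equation}
It is invariant under $\sigma\mapsto-\sigma$. It is also a discrete version of (\ref{density}), because
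\begin{equation}\label{hole}
\prod_{\substack{i<j\\ i,j\in S}}|z_i-z_j|^\beta\prod_{i\in S}|\Pi'(z_i)|^{-\beta/2}=\prod_{i\in S,\ j\notin S}|z_i-z_j|^{-\beta/2}\propto\pi(\sigma).
\end{equation}

\section{Concentration, equipartition and two classical tools}\label{tools}
To rule out all centerings at once, we use the concentration function
\[
\CC_n^V(r)=\sup_{b\in\R}\P\big(|\LL_n^V-b|\le r\big).
\]
Note that $\CC_n^V(r)\le3/4$ implies $\Var\LL_n^V\ge r^2/4$.

\begin{definition}
The potential $V$ has the \emph{centered AEP} if $(\LL_n^V-b_n)/n\to0$ in probability for some deterministic sequence $(b_n)$.
\end{definition}

We do not require $b_n/n$ to converge, so this property is weaker than the AEP of \cite{BMSS}.

\begin{thm}[Theorems I.1.3 and II.3.2 in \cite{ST}]\label{potential}
For a compactly supported probability measure $\mu$, write $u_\mu(x)=2\int\log|x-y|\,d\mu(y)$.
\begin{enumerate}
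\item If $V$ is continuous and satisfies (\ref{confin}), there are such a measure $\mu$ on $\R$, of finite logarithmic energy, and a constant $c$ with the following property. Outside a set of zero capacity, $V-u_\mu\ge c$ on $\R$ and $V-u_\mu=c$ on $\supp\mu$.
\item If $\mu,\mu'$ are compactly supported probability measures, $\mu$ has finite energy, and $u_{\mu'}\le u_\mu+C$ holds $\mu$-almost everywhere, then this inequality holds everywhere.
\end{enumerate}
\end{thm}

\begin{thm}[Fortuin--Kasteleyn comparison, see \cite{ACCN}]\label{FK}
Let finitely many signs $\varsigma_a$ have a law proportional to $\exp(\sum_{a<b}K_{ab}\varsigma_a\varsigma_b)$, with $K_{ab}\in[0,\infty]$, where an infinite coupling forces equality. Then $\E\varsigma_a\varsigma_b$ is at least the probability that $a$ and $b$ are connected when each edge $\{c,c'\}$ is opened independently with probability $\tanh K_{cc'}$.
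\end{thm}

\section{The log-density for rough potentials}\label{results}
\subsection{Previous results}
The Hermite case goes back to Popescu \cite{Pop}. The proofs in \cite{BMSS,DHR} rest on expansions of $\log\mathcal Z_n^V$ as a function of $\beta$. The expansion used for the LDP is that of Lebl\'e and Serfaty \cite{LS}, which does not need analyticity but assumes a regular equilibrium density. For convex $V$ the ordered particles have a log-concave density, so $\Var\LL_n^V\le n$ by \cite{FMW}. We know of no earlier continuous potential for which the centered AEP was shown to fail.

Our upper bound for $\beta\le2$ uses a resampling inequality due to Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV} in the discrete setting. Zhang \cite[Proposition 2.6]{Zha} transferred it to the Hermite ensemble in order to study linear statistics.

The gas (\ref{pi}), with equally spaced sites on a ring, was studied by Narayan and Shastry \cite{NS}, whose analysis predicts alternating order for $\beta>8$. We need irregular sites, and we use two known mechanisms to produce correlations there. The first is the growth of variance on trees found by Kesten and Stigum \cite{KS}. The second is the long-range order of the inverse-square Ising chain, due to Fr\"ohlich and Spencer \cite{FS}. We reach that chain by conditioning a height function on its absolute value, a device from the theory of random surfaces (see \cite{She,LO}).

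\subsection{Size of the fluctuations}
Throughout, $\omega$ is a modulus and $s_n$ is given by (\ref{sn}).

\begin{thm}[Upper bounds]\label{upper}
Let $V\in\VV(\omega)$. Then $\Var\LL_n^V=O(n^2s_n^2)$ for every $\beta>0$, and
\[
\Var\LL_n^V=O(ns_n^2)\qquad\text{for }0<\beta\le2 .
\]
\end{thm}

In the next three theorems the potential depends on $\beta$, and $V(x)-x^2/2$ is bounded.

\begin{thm}[Lower bound at every temperature]\label{dimers}
For every $\beta>0$ there is a constant $C_\beta$ with the following property. If $s_n\ge C_\beta\log n$ for all $n$ in an infinite set $\NN$, then there is $V\in\VV(\omega)$ such that
\[
\CC_n^V\big(\sqrt n\,s_n/40\big)\le3/4\qquad\text{for infinitely many }n\in\NN .
\]
\end{thm}

\begin{thm}[Lower bound for $\beta>4$]\label{trees}
For every $\beta>4$ there is $\chi>0$ with the following property. If $s_n\ge(\log n)^2$ for all large $n$, then there is $V\in\VV(\omega)$ such that
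\[
\CC_n^V\big(\sqrt n\,s_n^{1+\chi}\big)\le3/4\qquad\text{for infinitely many }n .
\]
\end{thm}

\begin{thm}[Lower bound at low temperature]\label{cold}
Let $\beta\ge1000$ and assume that $\liminf s_n/\log n>3/2$. For every positive sequence $\eta_n\to0$ there is $V\in\VV(\omega)$ such that
\[
\CC_n^V(\eta_n\,ns_n)\le3/4\qquad\text{for infinitely many }n .
\]
\end{thm}

\subsection{Consequences}
\begin{cor}[The Dini--Lipschitz threshold]\label{corDL}
For $0<\beta\le2$, all potentials in $\VV(\omega)$ have the centered AEP if and only if (\ref{DL}) holds. Condition (\ref{DL}) remains necessary for every $\beta>0$, but it is not sufficient for any $\beta>4$.
\end{cor}

\begin{cor}[H\"older potentials]\label{corH}
Let $\omega(\delta)=\delta^\alpha$.
\begin{enumerate}
\item If $\beta>0$ and $\alpha$ is small enough in terms of $\beta$, there is $V\in\VV(\omega)$ such that no centering makes $(\LL_n^V-b_n)/\sqrt n$ tight.
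\item If $\beta\ge1000$ and $\alpha<2/3$, there is $V\in\VV(\omega)$ such that no centering makes $(\LL_n^V-b_n)/n$ tight.
\end{enumerate}
\end{cor}

In the first case the CLT of \cite{BMSS} and the mod-Gaussian convergence of \cite{DHR} fail under every centering. In the second case so do the AEP and every LDP at speed $n$ with a good rate function.

\begin{rmk}
The constants $1000$ and $2/3$ come from the proof, and we do not claim that they are optimal. We do not decide whether (\ref{DL}) suffices for $2<\beta\le4$. Our examples do not bear on the conjecture in \cite{DHR}, which concerns analytic potentials.
\end{rmk}

\section{Proofs of the results of Section \ref{results}}\label{proofs}
\subsection{Upper bounds: proof of Theorem \ref{upper}}
We first give a direct proof, valid for any potential, of the inequality of \cite{ALOV,Zha}.

\begin{lemma}\label{ES}
If $\beta\le2$ and $F$ is symmetric and square integrable for (\ref{density}), then
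\[
\Var F\le\sum_{i=1}^n\E\Var(F\mid x_j,\ j\ne i).
\]
\end{lemma}

\begin{proof}
Let $D_iF=F-\E[F\mid x_j,\ j\ne i]$. Condition on all coordinates except $x=x_i$ and $y=x_j$. This pair has a density of the form $|x-y|^\beta m(x)m(y)$. Center $F$ for this law and put $g(x)=\E[F\mid x]$. Expanding both sides shows that
\[
\E[D_iF\,D_jF]=\E\big(F-g(x)-g(y)\big)^2-\E g(x)g(y).
\]
The marginal density of $x$ is comparable to $(1+|x|^\beta)m(x)$, so $g$ is integrable against this weight. Let $c=\int gm/\int m$. For $\beta\le2$ the kernel $|x-y|^\beta$ is negative semidefinite on signed measures of mass zero. Hence
\[
0\ge\E(g(x)-c)(g(y)-c)=\E g(x)g(y)+c^2 .
\]
Removing the conditioning gives $\E[D_iF\,D_jF]\ge0$. The $D_i$ are orthogonal projections, so $D=\sum_iD_i$ satisfies $D^2\ge D$ on the invariant subspace of symmetric functions. Its spectrum there avoids $(0,1)$. Its kernel consists of the constants, since (\ref{density}) is positive almost everywhere. Thus $\Var F\le\E[F\,DF]$, as claimed.
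\end{proof}

Now let $Q\ne0$ be a real polynomial of degree at most $n$, and let $p$ be the probability density proportional to $|Q|^\beta e^{-\beta nV/2}$. We claim that for large $n$, uniformly in $Q$,
\begin{equation}\label{nik}
p(x)\le e^{Cs_n}(1+|x|)^{-4}.
\end{equation}
For $|x|\ge1$ we have Chebyshev's bound $|Q(x)|\le(2|x|)^n\max_{[-1,1]}|Q|$. With (\ref{confin}) it gives $p(x)\le(1+|x|)^{-\beta\varepsilon n/2}\max p$ outside a fixed compact interval. So $p$ is maximal at some point $x_0$ of that interval. On $[x_0,x_0+\delta_n]$ the oscillation of $nV$ is $O(s_n)$. By Markov's inequality for polynomials, $|Q|\ge|Q(x_0)|/2$ on a subinterval of length $\delta_n/(4n^2)$. Integrating $p$ there yields $\max p\le e^{O(s_n)}$, and (\ref{nik}) follows.

If a probability density $f$ on $\R^d$ is at most $B\prod_i(1+|x_i|)^{-4}$, with $B\ge1$, then
\[
\int fe^{|\log f|/2}\le\int f^{3/2}+\int f^{1/2}\le B^{1/2}(1+2^d).
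\]
Consequently $\int f\log^2f\le C(d+\log B)^2$. By (\ref{nik}), this applies with $d=1$ to the conditional density of one particle given the others. Every conditional variance of $\LL_n^V$ in Lemma \ref{ES} is therefore $O(s_n^2)$, which proves the bound for $\beta\le2$. For general $\beta$, using (\ref{nik}) in each variable in turn gives ${\bf P}_n^V\le e^{Cns_n}\prod_i(1+|x_i|)^{-4}$, and we take $d=n$.\qed

\subsection{From the lattice gas to a potential}
In this subsection $\nu$ denotes a compactly supported probability measure with a continuous density.

\begin{definition}\label{adm}
A \emph{lattice scheme} for $\nu$ consists of constants $\theta\in(0,1)$ and $\kappa>\max(1/2,4/\beta)$ and, for infinitely many $n$, of sites $z_1<\dots<z_{2n}$, a set $A\subset\{1,\dots,2n\}$ and numbers $M\ge1$ and $a_n$. We require that $\max_i\operatorname{dist}(z_i,\supp\nu)\to0$, that $\liminf a_n/\sqrt n>0$, and that
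\begin{gather}
\sup_t\big|\#\{i:z_i\le t\}-2n\,\nu((-\infty,t])\big|\le M,\label{disc}\\
M\log H\le s_n,\qquad Hn^\kappa\le e^{(1-\theta)s_n},\qquad\text{where }H=\max_i\sum_{j\ne i}\frac1{|z_i-z_j|},\label{scales}\\
\pi(|X|\ge a_n)\ge4/5,\qquad\text{where }X=\sum_{i\in A}\sigma_i .\label{spread}
\end{gather}
\end{definition}

The sites stay in a bounded set, so $n=O(H)$. In particular (\ref{scales}) implies $n\delta_n\to0$ along the scheme. The following proposition reduces all three lower bounds to statements about the lattice gas.

\begin{proposition}\label{transfer}
Let $(r_n)$ be a positive sequence and $\NN$ a set of integers. Suppose that every $\nu$ has a lattice scheme, indexed by a subset of $\NN$, with $\theta s_na_n/3\ge r_n+1$. Then there is $V\in\VV(\omega)$, with $V-x^2/2$ bounded, such that $\CC_n^V(r_n)\le3/4$ for infinitely many $n\in\NN$.
\end{proposition}

The proof uses two lemmas. Call $U$ \emph{prepared}, with measure $\nu$, if $U-x^2/2$ is bounded and Lipschitz, $u_\nu$ is Lipschitz, and $U=u_\nu+\zeta+c$, where $c$ is a constant and $\zeta\ge0$ vanishes on a neighborhood of $\supp\nu$.

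\begin{lemma}\label{prepare}
If $V-x^2/2$ is bounded and Lipschitz, there are prepared potentials $U_h$ such that $\|U_h-V\|_\infty=O(h)$ and $\Lip(U_h-V)=O(1)$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
Take $\mu$ and $c$ from Theorem \ref{potential}. Sets of zero capacity are $\mu$-null. So for $|t|\le1$ and $\mu$-almost every $x$,
\[
u_\mu(x+t)\le V(x+t)-c\le V(x)-c+C|t|=u_\mu(x)+C|t| .
\]
By the second part of that theorem, the inequality between the outer terms holds everywhere, so $u_\mu$ is Lipschitz. The function $\zeta_0=V-u_\mu-c$ is thus nonnegative and locally Lipschitz. It vanishes on $\supp\mu$ and tends to infinity at infinity.

Choose $C'$ so that, for $h\le1$, we have $\zeta_0\le C'h$ within distance $2h$ of $\supp\mu$. Let $\nu$ be the convolution of $\mu$ with the uniform law on $[-h,h]$. Its density is continuous because $\mu$ has no atoms. Then $U_h=u_\nu+(\zeta_0-C'h)_++c$ is prepared, and $U_h-V=u_\nu-u_\mu-\min(\zeta_0,C'h)$ satisfies the two bounds.
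\end{proof}

\begin{lemma}\label{wells}
Let $U$ be prepared with measure $\nu$, and take a lattice scheme for $\nu$. For all large $n$ in the scheme there is a function $W$ such that
\[
\|W\|_\infty\le K\omega(\delta_n),\qquad\Lip W\le K\omega(\delta_n)/\delta_n,\qquad\CC_n^{U+W}(\theta s_na_n/3)\le2/3,
\]
where $K$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Constants implicit in $O(\cdot)$ may depend on $\beta$, $U$ and the scheme.

\medskip
\noindent\emph{Step 1: discretizing $u_\nu$.} Put $\Pi_j(x)=\Pi(x)/(x-z_j)$ and $G=|\Pi|+\sum_j|\Pi_j|$, so that $G>0$ and $G(z_i)=|\Pi'(z_i)|$. We claim that for large $n$,
\begin{equation}\label{G}
\Lip(\log G)\le7H,\qquad\|\log G-nu_\nu\|_\infty\le5M\log H\le5s_n .
\end{equation}
Let $z_i$ be a site nearest to $x$. For $j\ne i$, the distance $|x-z_j|$ is at least $|x-z_i|$ and at least $|z_i-z_j|/2$. Write $G=|\Pi_i|F$, where
\[
F(x)=1+|x-z_i|\Big(1+\sum_{j\ne i}\frac1{|x-z_j|}\Big)\in\big[1+|x-z_i|,\ 2n+|x-z_i|\big].
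\]
Almost everywhere $|\Pi_i'/\Pi_i|\le2H$ and $|F'|\le1+4H$. This gives the first bound.

For the second, let $k(y)=\log\max(|x-y|,1/H)$. On a fixed interval containing the sites and $\supp\nu$, its total variation is at most $2\log H+O(1)$, uniformly in $x$. Integration by parts and (\ref{disc}) give
\[
\Big|\sum_jk(z_j)-2n\int k\,d\nu\Big|\le M(2\log H+O(1)).
\]
Since $\nu$ has a bounded density, $2n\int k\,d\nu=nu_\nu(x)+O(n/H)$. The sites are $1/H$-separated, so $\log|\Pi_i(x)|=\sum_{j\ne i}k(z_j)+O(1)$. Finally, $0\le\log F(x)-k(z_i)\le\log(2nH+1)$. As $n=O(H)$, these estimates prove (\ref{G}).

\medskip
\noindent\emph{Step 2: the wells.} Put $w=e^{-(1-\theta)s_n}$, so that $wH\le n^{-\kappa}$. For large $n$ the intervals $[z_i-2w,z_i+2w]$ are disjoint and $\zeta$ vanishes on them. Let $\tau$ be the continuous function which is the identity outside these intervals, equals $z_i$ on $[z_i-w,z_i+w]$, and is affine on the remaining pieces. Then $\Lip\tau\le2$ and $|\log G\circ\tau-\log G|\le7Hw\le1$.

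The $i$-th well is $[z_i-w_i,z_i+w_i]$, where $w_i=\delta_n$ for $i\in A$ and $w_i=w$ otherwise. Define
\[
m(x)=n^{-2}\exp\Big(\sum_id_i\big(1-|x-z_i|/w_i\big)_+\Big).
\]
We choose $d_i>0$ so that the restriction $f_i$ of $m-n^{-2}$ to the $i$-th well is a probability density. This means $(e^{d_i}-1)/d_i-1=n^2/(2w_i)$, so
\begin{equation}\label{depth}
d_i=\log(n^2/w_i)+O(\log s_n)\le4s_n .
\end{equation}
Set
\[
W=\frac1n\log G\circ\tau-u_\nu-\frac2{\beta n}\log m .
\]
By (\ref{G}) and (\ref{depth}),
\[
\|W\|_\infty\le\Big(6+\frac8\beta\Big)\frac{s_n}n,\qquad\Lip W\le\frac{14H}n+\Lip u_\nu+\frac{8s_n}{\beta n\delta_n}.
\]
Since $s_n/n=\omega(\delta_n)$, $H\le1/\delta_n$ and $n\delta_n\to0$, the required bounds on $W$ hold for large $n$ with $K=6+8/\beta$. For $V=U+W$ we have
\begin{equation}\label{mixture}
e^{-\beta nV/2}\ \propto\ (G\circ\tau)^{-\beta/2}e^{-\beta n\zeta/2}m
=n^{-2}(G\circ\tau)^{-\beta/2}e^{-\beta n\zeta/2}+\sum_{i=1}^{2n}|\Pi'(z_i)|^{-\beta/2}f_i .
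\end{equation}

\medskip
\noindent\emph{Step 3: the particles occupy distinct wells.} Expand (\ref{density}) using (\ref{mixture}). This gives each particle a random label in $\{0,1,\dots,2n\}$, where $0$ stands for the first term. Condition on the positions and labels of all particles but one, and let $Q$ be the monic polynomial with these $n-1$ positions as roots. The conditional probability of a label is proportional to its mass, by which we mean the integral of $|Q|^\beta$ against the corresponding term of (\ref{mixture}).

Lagrange interpolation gives $Q^2=\sum_jc_j\Pi_j$, with $c_j=Q(z_j)^2/\Pi'(z_j)$. Put $c_*=\max_j|c_j|>0$. Then $Q^2\le c_*G$. Since $\zeta$ grows quadratically, label $0$ has mass $O(n^{-2}c_*^{\beta/2})$. In the $i$-th well, $Q^2/\Pi_i=c_i+O(wHc_*)$ and $\Pi_i/\Pi'(z_i)=1+O(wH)$, so
\[
Q(x)^2/|\Pi'(z_i)|=|c_i|+O(wHc_*).
\]
A label with $|c_i|=c_*$ therefore has mass $(1+o(1))c_*^{\beta/2}$. If another particle has label $i\ge1$, then $Q$ has a root in that well. In this case $|c_i|=O(wHc_*)$, and label $i$ has mass $O((wHc_*)^{\beta/2})$. A union bound shows that the labels are distinct and nonzero outside an event of probability $O(n^{-1}+n^{2-\kappa\beta/2})=o(1)$.

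\medskip
\noindent\emph{Step 4: comparison with the lattice gas.} Condition on the labels being distinct and nonzero. Let $S$ be their set, encoded by $\sigma$, and write the positions as $z_i+\xi_i$, $i\in S$. By (\ref{hole}), the law of $(\sigma,\xi)$ is proportional to $\pi(\sigma)e^R\prod_{i\in S}f_i(z_i+\xi_i)$, where
\[
R=\beta\sum_{\substack{i<j\\ i,j\in S}}\log\Big(1+\frac{\xi_i-\xi_j}{z_i-z_j}\Big)=\beta\sum_{i\in S}\xi_i\sum_{j\in S\setminus\{i\}}\frac1{z_i-z_j}+O\big(n(wH)^2\big).
\]
Here $n(wH)^2\le n^{1-2\kappa}\to0$. Let $\P^*$ be the law obtained by dropping $e^R$. Under $\P^*$, given $\sigma$, the $\xi_i$ are independent, centered and bounded by $w$. Hoeffding's lemma and Jensen's inequality give $\E^*e^{tR}\to1$ for $t=1,2$, so $e^R\to1$ in $L^2(\P^*)$. We may therefore work under $\P^*$, at a cost $o(1)$ in total variation.

\medskip
\noindent\emph{Step 5: the log-density.} By (\ref{mixture}) and (\ref{hole}), on these configurations
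\[
\LL_n^V=\text{const}+\log\pi(\sigma)+R+\sum_{i\in S}(d_i-Y_i),\qquad Y_i=d_i|\xi_i|/w_i .
\]
Given $\sigma$, the $Y_i$ are independent, with densities proportional to $e^{-y}-e^{-d_i}$ on $[0,d_i]$. Their second moments are bounded. The mean of $d_i-Y_i$ takes one value on $A$ and another off $A$. By (\ref{depth}), the first exceeds the second by $\theta s_n+O(\log s_n)$. Since $|S\cap A|=(|A|+X)/2$, there are deterministic $b_n$ and $t_n\sim\theta s_n/2$ such that
\[
\LL_n^V=b_n+\log\pi(\sigma)+t_nX+O_{\P^*}(\sqrt n).
\]
The error is $o(s_na_n)$ in probability. The map $\sigma\mapsto-\sigma$ preserves $\pi$ and changes the sign of $X$. If $|X(\sigma)|\ge a_n$, the values of $\log\pi+t_nX$ at $\sigma$ and $-\sigma$ cannot both lie in an open interval of length $2t_na_n$. By (\ref{spread}), each such interval has probability at most $3/5$. Hence $\CC_n^V(\theta s_na_n/3)\le3/5+o(1)$.
\end{proof}

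\begin{proof}[Proof of Proposition \ref{transfer}]
Along a scheme, $\omega(\delta_n)/\delta_n=s_n/(n\delta_n)\to\infty$. By concavity, $h/\omega(h)\to0$ as $h\to0$, and $\min(h,t)\le\omega(t)h/\omega(h)$ for all $t\ge0$. So the difference $U_h-V$ in Lemma \ref{prepare} has modulus of continuity $o(1)\omega$.

Start with $V_0=x^2/2$ and $n_0=1$. Given $V_{k-1}$ and $n_{k-1}$, put $\epsilon_k=2^{-k}/(20\beta n_{k-1}^2)$. Choose a prepared potential $U^{(k)}$ such that $U^{(k)}-V_{k-1}$ is bounded by $\epsilon_k$ and has modulus $2^{-k}\omega$. Apply Lemma \ref{wells} to $U^{(k)}$, obtaining $W_k$, at an index $n_k\in\NN$ so large that
\[
\|W_k\|_\infty\le\epsilon_k,\qquad\omega(\delta_{n_k})\le\tfrac12\omega(\delta_{n_{k-1}}),\qquad\frac{\omega(\delta_{n_k})}{\delta_{n_k}}\ge2\frac{\omega(\delta_{n_{k-1}})}{\delta_{n_{k-1}}} .
\]
Set $V_k=U^{(k)}+W_k$. Then $V_k-x^2/2$ is again bounded and Lipschitz, so the construction continues.

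The $V_k$ converge uniformly to some $V$. For $|x-y|=t$, summing two geometric series gives
\[
\sum_k|W_k(x)-W_k(y)|\le2K\sum_{\delta_{n_k}\le t}\omega(\delta_{n_k})+Kt\sum_{\delta_{n_k}>t}\frac{\omega(\delta_{n_k})}{\delta_{n_k}}\le6K\omega(t).
\]
Thus $V\in\VV(\omega)$. Moreover $\|V-V_k\|_\infty\le1/(10\beta n_k^2)$, so for $n=n_k$ the log-densities for $V$ and $V_k$ differ pointwise by at most $1/10$. Therefore
\[
\CC_n^V(r_n)\le e^{1/10}\,\CC_n^{V_k}(r_n+1)\le\tfrac23e^{1/10}<\tfrac34 .\qedhere
\]
\end{proof}

\subsection{Hierarchical sites}
Fix $\nu$. Let $T$ be a finite rooted tree in which the root has two children, marked $0,1$, and every other vertex has either no children or three, marked $-1,0,1$. Write $d$ for its depth and $N$ for its number of leaves, which is even. The tree of depth one is called a dimer.

Take $\lfloor2n/N\rfloor$ copies of $T$, followed by enough dimers to have $2n$ leaves in total. Let $y_k$ be the smallest point at which $2n\,\nu((-\infty,y_k])$ equals the number of leaves in the first $k$ trees. These points lie in $\supp\nu$ and are more than $2n^{-2}$ apart for large $n$. Put
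\[
g=\exp\big(-C(N+\log n)\big),
\]
where $C\ge5$ will depend only on $\beta$. A leaf of the $k$-th tree whose path has marks $e_1,\dots,e_l$ gives the site $y_k+\sum_{j\le l}e_jg^j$.

For large $n$, (\ref{disc}) holds with $M=2N$, and $H\le4ng^{-d}$. With $\theta=1/2$ and $\kappa=1+4/\beta$, condition (\ref{scales}) then follows from
\begin{equation}\label{room}
s_n\ge C'dN(N+\log n),
\end{equation}
where $C'$ depends only on $\beta$. The \emph{charge} $q_v$ of a vertex $v$ is the sum of $\sigma$ over the leaves of its subtree.

\begin{lemma}\label{broadcast}
Let $b=2^{\beta/2}$. If $C$ is large enough, $\pi$ is within $o(1)$ in total variation of the following law. The trees are independent. The children of a root have charges $(1,-1)$ or $(-1,1)$ with equal probabilities. Each other internal vertex passes the opposite of its charge to one child and its own charge to the other two. The exceptional children are chosen independently: the middle child with probability $b/(b+2)$, and each outer child with probability $1/(b+2)$.
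\end{lemma}

\begin{proof}
Two leaves of one tree, whose paths separate at siblings of depth $l$ with marks $e,e'$, are at distance $g^l|e-e'|(1+O(g))$. Here $l$ is also the number of their common ancestors. Leaves of different trees are at distance $|y_k-y_{k'}|(1+O(gn^2))$. We have $gn^4\to0$, and the sum of $\sigma_i\sigma_j$ over pairs of leaves below $v$ is $q_v^2/2$ plus a constant. So, up to a uniform factor $1+o(1)$, $\pi(\sigma)$ is proportional to
\begin{equation}\label{hier}
\prod_{k<k'}|y_k-y_{k'}|^{\beta q_kq_{k'}/4}\ \prod_kg^{\beta E_k/8}\,2^{\beta B_k/4}.
\end{equation}
In this formula $q_k$ is the charge of the $k$-th root, and
\[
E_k=q_k^2+\sum_{v\ne\text{root}}(q_v^2-1),\qquad B_k=\sum_{\{v,v'\}}q_vq_{v'} .
\]
Both sums are over the $k$-th tree, the second over pairs of siblings marked $-1$ and $1$. Vertices other than roots have odd charges, so $E_k$ is a nonnegative integer. Also $|B_k|\le E_k/2+N$.

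Spread each charge $q_k$ uniformly on the circle in $\mathbb C$ of radius $n^{-2}$ around $y_k$. The resulting signed measure has mass zero, so its logarithmic energy is nonnegative. This bounds the first product in (\ref{hier}) by $\prod_kn^{\beta q_k^2/4}\le\prod_kn^{\beta E_k/4}$, with equality when all $E_k$ vanish.

Include the factor $n^{\beta E_k/4}$ in the weight of the $k$-th tree. Its configurations with $E_k\ge1$ then have total weight at most $2^{N+\beta N/4}(2n^2g)^{\beta/8}$. Those with $E_k=0$ have total weight at least $2^{-\beta N/4}$. For $C$ large, the ratio is at most $n^{-2}$. There are at most $n$ trees, so all $E_k$ vanish with probability $1-O(1/n)$. On this event (\ref{hier}) reduces to $\prod_k2^{\beta B_k/4}$. A vertex with three children contributes $2^{\beta/4}$ if its middle child is exceptional and $2^{-\beta/4}$ otherwise, which is the stated law.
\end{proof}

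\subsubsection{Dimers: proof of Theorem \ref{dimers}}
Let $T$ be a dimer, and let $A$ contain the left site of each copy. Condition (\ref{room}) holds if $s_n\ge C_\beta\log n$ with $C_\beta$ large. Under the law of Lemma \ref{broadcast}, $X$ is a sum of $n$ independent uniform signs. A standard Gaussian exceeds $1/5$ in absolute value with probability greater than $0.84$. So (\ref{spread}) holds with $a_n=\sqrt n/5$ for large $n\in\NN$. Since $\theta s_na_n/3=\sqrt n\,s_n/30$, Proposition \ref{transfer} applies.\qed

\subsubsection{Ternary trees: proof of Theorem \ref{trees}}
Under the law of Lemma \ref{broadcast}, the correlation between the charges of a vertex with three children and of one of these children is $-\rho_0$ for the middle child and $\rho_1$ for an outer child, where
\[
\rho_0=\frac{b-2}{b+2},\qquad\rho_1=\frac b{b+2},\qquad\rho_0^2+2\rho_1^2=1+\frac{2b(b-4)}{(b+2)^2}.
\]
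As $\beta>4$ means $b>4$, there is $p>2$ with $\rho_0^p+2\rho_1^p=1$.

Set $\rho(v)=1$ on the two children of the root. Multiply this number by $\rho_0$ when passing to a middle child and by $\rho_1$ when passing to an outer child. Grow $T$ by giving $v$ three children exactly when $\rho(v)>h$, where $h=s_n^{-1/(3p)}$. The leaves satisfy $\rho_0h<\rho(v)\le h$, and the sum of $\rho(v)^p$ over them is $2$. Hence $N\asymp h^{-p}=s_n^{1/3}$ and $d=O(\log s_n)$. Since $\log n\le s_n^{1/2}$, condition (\ref{room}) holds for large $n$.

In each copy of $T$, let $q$ be the charge of the first child of the root. The correlation of a leaf $v$ with $q$ is $\pm\rho(v)$. Put the leaf in $A$ if the sign is positive, and let $X_T$ be the contribution of this copy to $X$. The total charge of the copy is zero, so
\[
(\Var X_T)^{1/2}\ge\E[qX_T]=\frac12\sum_{\text{leaves}}\rho(v)\ge\frac{\rho_0hN}2 .
\]
It follows that $\Var X\ge cnh^2N\ge c'ns_n^{(p-2)/(3p)}$, with $c,c'>0$. The variables $X_T$ are independent, symmetric and bounded by $N=O(n^{1/3})$, so Lindeberg's theorem applies. Thus (\ref{spread}) holds for large $n$ with $a_n=(\Var X)^{1/2}/5$, the variance being computed for the law of Lemma \ref{broadcast}. Proposition \ref{transfer} gives the theorem for any $0<\chi<(p-2)/(6p)$.\qed

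\subsection{Quantile sites: proof of Theorem \ref{cold}}
Fix $\nu$, and let $z_j$ be the smallest point with $2n\,\nu((-\infty,z_j])=j-1/2$. Then (\ref{disc}) holds with $M=1$. Consecutive sites are at least $c/n$ apart, so $H=O(n\log n)$. Since $\liminf s_n/\log n>3/2$, condition (\ref{scales}) holds for some $\kappa>1/2$, some $\theta>0$ and all large $n$. By Proposition \ref{transfer}, it suffices to obtain (\ref{spread}) for infinitely many $n$ with $a_n$ a positive multiple of $n$. The multiple may depend on $\nu$, because $\eta_n\to0$.

\medskip
\noindent\emph{The height function.} Take indices modulo $2n$ and put $\varphi_a=\sigma_1+\dots+\sigma_a$. Let $g_{ij}=\log|z_i-z_j|$ for $i\ne j$, and let $g_{ii}=-L$ with $L$ large. Since $\sigma_i^2=1$, summation by parts gives
\begin{equation}\label{height}
\pi(\sigma)\propto\exp\Big(\frac\beta8\sum_{a,b}J_{ab}\varphi_a\varphi_b\Big),\qquad J_{ab}=g_{ab}-g_{a+1,b}-g_{a,b+1}+g_{a+1,b+1}.
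\end{equation}
The quadratic form is unchanged when a constant is added to $\varphi$. Put $I_a=(z_a,z_{a+1})$ for $1\le a<2n$, and $I_{2n}=\R\setminus[z_1,z_{2n}]$. For distinct nonadjacent $a,b$,
\begin{equation}\label{J}
J_{ab}=\int_{I_a}\int_{I_b}\frac{dx\,dy}{(x-y)^2}>0 .
\end{equation}
For adjacent $a,b$, the coefficient $J_{ab}$ contains the term $+L$, so it too is positive when $L$ is large.

Fix $a$ and put $\psi_c=\varphi_c-\varphi_a+1$. As $\sigma$ varies, $\psi$ ranges over all functions on the cycle with steps $\pm1$ and $\psi_a=1$. Condition on $|\psi|$, and let $\varsigma_c$ be the sign of $\psi_c$ where $\psi_c\ne0$. The only constraints on these signs are that $\varsigma_a=1$ and that adjacent signs agree. By (\ref{height}), they form an Ising model as in Theorem \ref{FK}, conditioned on $\varsigma_a=1$, with couplings at least $\frac\beta4J_{cc'}|\psi_c||\psi_{c'}|$.

On the parity class of $a$ the values of $\psi$ are odd. The couplings within this class are therefore at least $\beta J_{cc'}/4$, whatever $|\psi|$ is. For $b$ in this class, $\varphi_b<\varphi_a$ is equivalent to $\varsigma_b=-1$. Theorem \ref{FK}, the inequality $\tanh K\ge1-e^{-K}$ and the symmetry of $\pi$ now give
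\begin{equation}\label{flat}
\pi(\varphi_a\ne\varphi_b)=2\pi(\varphi_b<\varphi_a)\le\P(a\nleftrightarrow b).
\end{equation}
The last probability refers to independent percolation on the parity class, with edge probabilities $1-\exp(-\beta J_{cc'}/4)$.

\medskip
\noindent\emph{Alternating order.} Choose an interval on which the density of $\nu$ is positive and varies by a factor at most $1.1$. Let $\ell$ be one of the lengths in Lemma \ref{perc}, and take $n=C_\nu\ell$. If the integer $C_\nu$ is large enough, the interval contains $2\ell$ consecutive gaps $I_{i_0},\dots,I_{i_0+2\ell-1}$. Their lengths differ by a factor at most $1.1$. For two of them with $|a-b|=2r$, Jensen's inequality in (\ref{J}) gives
\[
\frac\beta4J_{ab}\ge\frac\beta4\cdot\frac1{1.21\,(2r)^2}\ge\frac{50}{r^2}.
\]
By Lemma \ref{perc}, the average of (\ref{flat}) over the $\ell^2$ ordered pairs of these gaps in either parity class is at most $1-0.99^3<0.03$.

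Take $A=\{i_0+1,i_0+3,\dots,i_0+2\ell-1\}$. Since $\sigma_i=\varphi_i-\varphi_{i-1}$, the average of $\pi(\sigma_i\ne\sigma_j)$ over $i,j\in A$ is at most $0.06$. The nonnegative variable $1-(X/\ell)^2$ thus has mean at most $0.12$, and
\[
\pi(|X|<\ell/2)\le0.12/0.75<1/5 .
\]
This is (\ref{spread}) with $a_n=n/(2C_\nu)$.\qed

\subsection{Proofs of Corollaries \ref{corDL} and \ref{corH}}
If (\ref{DL}) holds and $\beta\le2$, Theorem \ref{upper} gives $\Var\LL_n^V=o(n^2)$, hence the centered AEP. If (\ref{DL}) fails, then $s_n\ge c\sqrt n$ on an infinite set, for some $c>0$. For any $\beta$, Theorem \ref{dimers} then gives $V$ with $\CC_n^V(cn/40)\le3/4$ infinitely often. For $\beta>4$, apply Theorem \ref{trees} to $\omega(\delta)=(\log1/\delta)^{-\gamma}$ with $1<\gamma<1+2\chi$. This modulus satisfies (\ref{DL}), while $\sqrt n\,s_n^{1+\chi}\ge n$ for large $n$. This proves Corollary \ref{corDL}.

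For Corollary \ref{corH}, recall that $s_n\sim\alpha^{-1}\log n$. The first part follows from Theorem \ref{dimers} when $\alpha<1/C_\beta$. The second follows from Theorem \ref{cold} with $\eta_n=s_n^{-1/2}$.\qed

\section{Appendix: inverse-square percolation}
The following lemma is a finite-volume form of a theorem of Newman and Schulman \cite{NSch}. The proof is the renormalization argument of Duminil-Copin, Garban and Tassion \cite[Lemma 2]{DGT}, with explicit constants.

\begin{lemma}\label{perc}
Open each edge $\{i,j\}$ of the complete graph on $\{1,\dots,\ell\}$ independently with probability $1-\exp(-50/(i-j)^2)$. For infinitely many $\ell$, there is a cluster of size at least $0.99\ell$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Put $t_k=2^{k+10}$, $\ell_0=2$, $\ell_{k+1}=t_k^2\ell_k$, $\vartheta_0=1$ and $\vartheta_{k+1}=\vartheta_k-2/t_k$. Then $\vartheta_k>0.99$ for all $k$. Call an interval of $\ell_k$ integers good if its internal edges form a cluster of size at least $\vartheta_k\ell_k$, and let $p_k$ be the probability that it is bad. We prove by induction that $p_k\le t_k^{-5}$. This holds for $p_0=e^{-50}$.

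Write $t=t_k$ and $\ell=\ell_k$. Cover $(0,t^2\ell]$ by the blocks $B_j=(j\ell/2,j\ell/2+\ell]$, $0\le j\le2t^2-2$. The even blocks tile the interval, and the large clusters of two consecutive good blocks intersect. If all blocks are good, so is the interval. The probability of two disjoint bad blocks is at most $2t^4p_k^2$.

In the remaining case some $B_j$ is bad, and all blocks other than $B_j$ and $B_{j+1}$ are good. Let $j^*$ be the even element of $\{j,j+1\}$. The large clusters of the even blocks to the left of $B_{j^*}$ are connected to each other, and so are those to its right. If one side has at most $t$ even blocks, the other has at least $t^2-t-1$, and the interval is good.

Otherwise the interval can be bad only if, for all $1\le i,i'\le t$, no open edge joins the large clusters of $B_{j^*-2i}$ and $B_{j^*+2i'}$. These edges lie in no block and have length at most $(i+i'+1)\ell$. Given the edges inside the blocks, they are all closed with probability at most
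\[
\exp\Big(-50\cdot0.99^2\sum_{i,i'=1}^t\frac1{(i+i'+1)^2}\Big)\le t^{-5},
\]
because the sum is at least $\sum_{m=1}^tm/(m+2)^2\ge\frac19\log t$. Summing over $j$, we conclude that
\[
p_{k+1}\le2t^4p_k^2+2t^{-3}p_k\le4t^{-6}\le(2t)^{-5}.\qedhere
\]
\end{proof}

\end{document}
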